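\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[All real moments of geometric Brownian motion]{All real moments of isotropic geometric Brownian motion on $\mathbf{SL}(n)$, uniformly in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{F_\tau\}_{\tau\ge0}$ be the isotropic geometric Brownian motion on $\mathbf{SL}(n)$, $n\ge2$, and let $|\cdot|$ be the Frobenius norm. For positive integers $p$, Kuzgun, Otto and Wagner determined $\E|F_\tau|^{2p}$ up to a factor $n^{p-1}$.

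\smallskip
We determine this moment for every real $p$ and all $\tau\ge0$, up to a factor that depends on $p$ alone. We also find its exact asymptotics as $\tau/n\to\infty$, with an explicit constant and a relative error that is uniform in $n$. The quadratic growth rate known for integers persists exactly down to $p=-\frac12$. This is the first of $n-1$ phase transitions, located where $-2p=1,3,6,\dots,\binom n2$. For $p\le-\frac12$ a power of $\tau/n$ multiplies the exponential. In addition, we sharpen the known non-tightness of $|F_\tau|^2/\E|F_\tau|^2$ to a two-sided Gaussian approximation with error at most $11\sqrt{(n+2)/\tau}$.

\smallskip
The main tool is an exact residue expansion for the Laplace transform of $|F_\tau|^2$ times an independent log-normal factor. Its terms can be summed uniformly in $n$.
\end{abstract}
\maketitle

\section{Introduction}

\noindent
For $n\ge2$, consider the $\mathbf{SL}(n)$-valued solution of the Stratonovich equation
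\[
dF=F_\tau\circ dB,\qquad F_0=\id .
\]
As in \cite{MOW25,KOW26}, the driver $B$ is the unique Brownian motion on $\mathfrak{sl}(n)$ such that
\begin{enumerate}[label=(B\arabic*)]
\item its law is invariant under conjugation by $\mathbf O(n)$,
\item $\E B_\tau B_\tau=0$,
\item $\E B_\tau^*B_\tau=\tau\,\id$.
\end{enumerate}
Write $|F|^2=\tr F^*F$. The main result of Kuzgun, Otto and Wagner \cite[Proposition 1]{KOW26} is that
\begin{equation}\label{old}
n\,e^{(p+\frac{2p(p-1)}{n+2})\tau}\le\E|F_\tau|^{2p}\le n^p e^{(p+\frac{2p(p-1)}{n+2})\tau}
\qquad\text{for integers }p\ge1 .
\end{equation}
We remove the restriction on $p$ and close the gap between the two sides. The answer is expressed in the time variable
\[
t:=\frac{4n\tau}{(n-1)(n+2)}\in\Big[\frac{3\tau}{n},\frac{4\tau}{n}\Big].
\]
We call the orders $p_j:=-j(j-1)/4$, $j=2,\dots,n$, \emph{critical}. Given $p\in\R$, set
\[
k:=1+\#\{2\le j\le n:\ p\le p_j\},\qquad x_*:=\frac{k+1}4-\frac pk ,
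\]
so that a critical $p$ equals $p_k$. The two exponents in our result are
\begin{align*}
\Lambda&:=\frac{1}{(n-1)(n+2)}\Big((n-k)\,p\,\Big(n+\frac{2p}k\Big)-\frac{nk(k^2-1)}{24}\Big),\\
\theta&:=\begin{cases}\frac12(k^2-1)&\text{if $p$ is not critical},\\[2pt]
\frac12(k^2-k-1)&\text{if $p$ is critical}.\end{cases}
\end{align*}
The leading constant is
\begin{equation}\label{K}
K:=\begin{cases}
\dfrac{\sqrt\pi\,\Gamma(p+\frac n2)}{\Gamma(\frac n2)\Gamma(p+\frac12)}&\text{if }p>-\frac12,\\[12pt]
\dfrac{b}{\Gamma(-p)}\bigg(\dfrac{\Gamma(x_*-\frac k2)\,\Gamma(\frac{n+1}2-x_*)}{\Gamma(\frac{k+1}2-x_*)}\bigg)^{k}&\text{if $p<-\frac12$ is not critical},\\[12pt]
\dfrac{b\,\psi_k}{\Gamma(-p)}\bigg(\dfrac{\Gamma(\frac{n+1-k}2)}{\sqrt\pi}\bigg)^{k}&\text{if $p$ is critical},
\end{cases}
\end{equation}
where
\[
b:=\frac{\pi^{k^2/2}}{\sqrt k\,(2\pi)^{(k-1)/2}}\prod_{j=1}^k\frac{(j-1)!}{\Gamma(\frac{n+1-j}2)},
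\qquad
\psi_k:=\frac{\Gamma(\frac k2)}{2(k-1)!}\Big(\frac{2k}{k-1}\Big)^{k/2}.
\]
If $k=n$, the two identical Gamma factors in the second line of \eqref{K} are cancelled.

\begin{proposition}[Moments of every real order]\label{main}
Let $p\in\R$ and $n\ge2$.
\begin{enumerate}[(i)]
\item For all $\tau\ge0$,\footnote{The constants in $\lesssim_p$ and $O_p$ depend only on $p$, and in particular not on $n$ or $\tau$. The symbol $\sim_p$ stands for $\lesssim_p$ in both directions.}
\[
\E|F_\tau|^{2p}\sim_p n^p\Big(1+\frac\tau n\Big)^{-\theta}e^{\Lambda\tau}.
\]
\item For $\tau\ge n$,
\[
\E|F_\tau|^{2p}=K\,t^{-\theta}e^{\Lambda\tau}\times
\begin{cases}1+O_p(n/\tau)&\text{if $p$ is not critical},\\
1+O_p(\sqrt{n/\tau}\,)&\text{if $p$ is critical}.\end{cases}
\]
\item If $p>-\frac12$, then $e^{-\Lambda\tau}\E|F_\tau|^{2p}$ moves monotonically from $n^p$ to $K$ as $\tau$ runs from $0$ to $\infty$.
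\end{enumerate}
\end{proposition}

\noindent
For $p>-\frac12$ we have $k=1$, $\theta=0$ and $\Lambda=p+\frac{2p(p-1)}{n+2}$. Thus (iii) gives the optimal constants in this whole range. In \eqref{old}, the best lower constant is $\prod_{j=0}^{p-1}\frac{n+2j}{1+2j}$ in place of $n$.

\medskip\noindent
For $p\le-\frac12$ the moments no longer behave like those of a log-normal variable. The function $p\mapsto\Lambda$ is $C^1$, but its second derivative jumps at each critical order. For $p\le p_n$ it is constant, equal to $-\frac{n^2(n+1)}{24(n+2)}$. Informally, a negative moment pushes the largest singular value down until it meets the next ones, and $k$ counts the singular values that then move together. The proofs do not use this picture.

\medskip\noindent
Morfe, Otto and Wagner \cite{MOW25} introduced $F$ to approximate the gradient of the expected position of a particle diffusing in a critical divergence-free Gaussian drift. That approximation is in mean square, so it matters which values of $|F_\tau|^2$ carry its expectation. Our second result locates them.

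\begin{proposition}[Profile of non-tightness]\label{profile}
Let $\hat R:=|F_\tau|^2/\E|F_\tau|^2$ and $\sigma^2:=\frac{4\tau}{n+2}$, and let $\Phi$ be the standard normal distribution function. For all $n\ge2$, $\tau>0$ and $\rho>0$,
\[
\Big|\E\hat R\,I(\hat R\le\rho)-\Phi\Big(\frac{\ln\rho-\sigma^2/2}{\sigma}\Big)\Big|\le11\sqrt{\frac{n+2}{\tau}},
\]
where $I$ denotes the indicator.
\end{proposition}

\begin{remark}
The upper bound at the single threshold $\rho=e^{\sigma^2/2-1}$ gives \cite[Proposition 2]{KOW26}, with $C(n)=11\sqrt{n+2}$. The time scale $\tau\approx n$ cannot be shortened, because $\E(\hat R-1)^2\le e^{\sigma^2}-1$ by \eqref{old}.
\end{remark}

\noindent
For $n=2$ and real $p\ge1$, Proposition~\ref{main}(i) is \cite[Lemma 2]{MOW25}. For positive integers $p$, the constant $K$ can also be read off from the expansion of $(\tr F^*F)^p$ in zonal polynomials, which are eigenfunctions of the Laplacian \cite{J68}. It is classical that isotropic flows stretch a fixed vector or volume element log-normally \cite{LJ85,BH86,N86}. This fact underlies our short arguments for $p>0$ and for Proposition~\ref{profile}. Most of the work concerns $p\le-\frac12$. Transfer operator methods for general matrix products, as in \cite{XGL19}, treat positive and sufficiently small negative orders.

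\medskip\noindent
For \emph{fixed} $n$, the rate $\Lambda$ is implicit in the Gaussian large deviations of the ordered stretching exponents \cite{BF99,G08}. Both $\Lambda$ and $\theta$ can then be extracted by Laplace's method from the heat kernel bounds on symmetric spaces of Anker, Ji and Ostellari \cite{AJ99,AO03}, and \cite[Theorem 5.1.1]{AJ99} offers a route to an integral formula for the constant. Those estimates depend on $n$ in an unspecified way, and we do not use them. To our knowledge, the closed form \eqref{K} for $p\le-\frac12$ and the bounds and error terms uniform in $n$ for all real $p$ are new. A related but different limit, that of small balls for a fixed product of Gaussian matrices, was recently analyzed by Tian \cite{T26}.

\section{Strategy of Proof}

\noindent
We first pass to a process whose dynamics do not involve the dimension. By (B2), the equation for $F$ also holds in It\^o's sense. By (B1) and (B3), $\E B_\tau B_\tau^*=\tau\,\id$. Hence $G:=e^{-\tau}FF^*$ solves $dG=2e^{-\tau}F\,dB_{sym}F^*$, where $B_{sym}=\frac12(B+B^*)$. According to \cite[Lemma 6]{KOW26}, for symmetric matrices $A,\tilde A$,
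\[
d[\tr AB_{sym},\tr\tilde AB_{sym}]=\frac{n\tr A\tilde A-\tr A\tr\tilde A}{(n-1)(n+2)}\,d\tau .
\]
Therefore
\begin{equation}\label{covG}
d[\tr AG,\tr\tilde AG]=\Big(\tr AG\tilde AG-\frac1n\tr AG\,\tr\tilde AG\Big)dt .
\end{equation}
To cancel the last term, take an independent standard Brownian motion $w$ and put
\[
Y_t=Y^{(n)}_t:=e^{\frac{w_t}{\sqrt n}-\frac t{2n}}\,G_\tau,\qquad Z_t=Z^{(n)}_t:=\frac1n\tr Y_t .
\]
Then $Y$ is a positive definite continuous local martingale with
\begin{equation}\label{covY}
Y_0=\id,\qquad d[\tr AY,\tr\tilde AY]=\tr(AY\tilde AY)\,dt .
\end{equation}
In dimension one we let $Y^{(1)}_t=Z^{(1)}_t:=e^{w_t-t/2}$, which also satisfies \eqref{covY}. By independence, $\E|F_\tau|^{2p}=n^pe^{p\tau-p(p-1)t/(2n)}\E Z_t^p$. Inserting the definitions of $t$ and $\Lambda$, this reads
\begin{equation}\label{transfer}
e^{-\Lambda\tau}\E|F_\tau|^{2p}=n^pe^{-\gamma t}\,\E Z_t^p,\qquad
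\gamma:=\frac{p^2}{2k}-\frac{p(k+1)}4-\frac{k(k^2-1)}{96}.
\end{equation}

For a positive definite matrix $Y$, let $Y_{[j]}$ be its upper left $j\times j$ corner, and let $\ell_j(Y):=\det Y_{[j]}/\det Y_{[j-1]}$, with $\det Y_{[0]}=1$. The next lemma collects standard facts, which we prove for completeness. The covariation \eqref{covY} is that of the covariance SDE of linear networks \cite{LNR22}. A complex analogue of (a) is used in \cite{AM26}, and (c) is the log-normality of volume elements mentioned above.

\begin{lemma}\label{lemY}
Let $1\le m\le n$.
\begin{enumerate}[(a)]
\item If $U$ is an $n\times m$ matrix with $U^*U=\id$, then $U^*Y^{(n)}U$ has the law of $Y^{(m)}$.
\item $\E f(Z_t^{(n)})\le\E f(Z_t^{(m)})$ for every convex $f\ge0$ on $(0,\infty)$.
\item The processes $\ln\ell_j(Y_t)+jt/2$, $j=1,\dots,n$, are independent standard Brownian motions.
\item Let $D:=1-\tr Y^2/(\tr Y)^2\in[0,1]$. For every real $p$,
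\[
\frac d{dt}\E Z_t^p=\frac{p(p-1)}2\,\E Z_t^p(1-D_t).
\]
\end{enumerate}
\end{lemma}

\noindent
The quantity $D$ measures how far $Y$ is from having rank one. It is negligible under any positive moment. For $p=2$ this is the key observation of \cite[Lemma 8]{KOW26}.

\begin{lemma}\label{lemD}
Let $p>0$ and $\nu:=\min\{p/2,1\}$. Then $\E Z_t^pD_t^\nu\lesssim_p e^{(\gamma-\nu/2)t}$ for all $t\ge0$.
\end{lemma}

\noindent
For $p=-s<0$ we use instead the identity
\begin{equation}\label{mellin}
\Gamma(s)\,\E Z_t^{-s}=t\int_\R e^{sxt}L(x)\,dx,\qquad L(x):=\E\exp(-e^{xt}Z_t).
\end{equation}
Spherical Fourier inversion expresses $L$ as an $n$-fold contour integral. We move all contours together towards the saddle point and collect strings of residues, a technique familiar from the attractive Bose gas \cite{HO97}. For $0\le m\le n$ define
\[
h(z):=n^z\frac{\Gamma(\frac{n+1}2-z)}{\Gamma(\frac{n+1}2)},\qquad
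g_m(z):=h(z)\frac{\Gamma(z-\frac m2)}{\Gamma(\frac{m+1}2-z)},\qquad
r_m:=\Res_{m/2}g_m=\frac{h(\frac m2)}{\sqrt\pi},
\]
and let
\[
\omega(z):=-z\tan\pi z=\frac{\Gamma(\frac12+z)\Gamma(\frac12-z)}{\Gamma(z)\Gamma(-z)} .
\]
The two expressions for $\omega$ give
\begin{equation}\label{algebra}
g_m(z)\,\omega(z-\tfrac m2)=g_{m-1}(z),\qquad \omega(z)\,\omega(z-\tfrac12)=-z(z-\tfrac12).
\end{equation}
The integrals that appear are the functions of $x$ given by $J_0:=1$ and
\[
J_m[g;c]:=\frac1{m!}\int_{(c+i\R)^m}\prod_{j<l}\omega(z_j-z_l)\prod_{j=1}^m g(z_j)\,e^{\frac t2(z_j-x)^2}\frac{dz_j}{2\pi i}.
\]
Call $H\subset\{1,\dots,n\}$ \emph{admissible} if every $a\in H^c:=\{1,\dots,n\}\setminus H$ is exceeded by an even number of elements of $H$. For such $H$ put
\[
g_H(z):=g_n(z)\prod_{a\in H^c}\omega(z-\tfrac a2),\qquad
\kappa_H:=\prod_{a\in H^c,\ j\in H,\ a<j}\frac{2i}{j-a}.
\]

\begin{lemma}\label{lemexact}
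Let $0\le m\le n$. Let $\frac m2<c<\frac{m+1}2$ if $m<n$, and $c>\frac n2$ if $m=n$. For all $t>0$ and $x\in\R$,
\begin{equation}\label{exact}
L(x)=\sum_{\substack{H\text{ admissible}\\ H\supset\{1,\dots,m\}}}\kappa_H\,J_{|H|}[g_H;c]\,\prod_{j\in H}\frac{e^{-\frac t2(x-\frac j2)^2}}{r_j}.
\end{equation}
\end{lemma}

\noindent
We apply this with $m=k$. For $p=-s<0$, the definition of $k$ implies that $x_*>\frac12$ and $x_*\ge\frac k2$. We have $x_*=\frac k2$ exactly when $p$ is critical, and $x_*<\frac{k+1}2$ if $k<n$. Moreover,
\begin{equation}\label{square}
sx-Q(x)=\gamma-\frac k2(x-x_*)^2,\qquad\text{where}\quad Q(x):=\frac12\sum_{j=1}^k\Big(x-\frac j2\Big)^2 .
\end{equation}
Although the number of terms in \eqref{exact} grows with $n$, the single term $H=\{1,\dots,k\}$ suffices near $x_*$.

\begin{lemma}\label{lemrem}
Let $p<0$, and fix $\delta>0$ sufficiently small depending only on $p$. There is $\eta=\eta(p)>0$ such that, for $|x-x_*|\le\delta$ and $t\ge C(p)$,
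\[
L(x)=e^{-tQ(x)}\Big(\frac{J_k[g_k;x_*+\delta]}{r_1\cdots r_k}+O_p(e^{-\eta t})\Big).
\]
\end{lemma}

\noindent
It remains to integrate this term. At a critical order the saddle point $x_*$ coincides with the pole of $g_k$ at $\frac k2$, which changes the power of $t$.

\begin{lemma}\label{lemsaddle}
In the setting of Lemma~\ref{lemrem}, let
\[
T:=t\int_{x_*-\delta}^{x_*+\delta}e^{-\frac{kt}2(x-x_*)^2}J_k[g_k;x_*+\delta]\,dx,\qquad
\beta_k:=\frac{\pi^{k(k-1)/2}\prod_{j=1}^{k-1}j!}{\sqrt k\,(2\pi)^{(k-1)/2}} .
\]
Then
\[
T=\beta_k\,t^{-\theta}\times\begin{cases}g_k(x_*)^k+O_p(t^{-1})&\text{if $p$ is not critical},\\
\psi_k\,r_k^k+O_p(t^{-1/2})&\text{if $p$ is critical}.\end{cases}
\]
\end{lemma}

\section{Proofs}

\noindent
Unless indicated otherwise, constants depend only on $p$. For a given $p$, the pair $(k,x_*)$ takes only finitely many values as $n$ varies. So constants may also depend on $k$ and $x_*$.

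\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lemY}]
Let $Y$ be any positive definite continuous local martingale satisfying \eqref{covY}. By L\'evy's theorem, $dS:=Y^{-1/2}dY\,Y^{-1/2}$ defines a standard Brownian motion on the symmetric matrices. Thus $dY=Y^{1/2}dS\,Y^{1/2}$. The coefficients are locally Lipschitz on the open cone in which $Y$ stays, so \eqref{covY} determines the law of $Y$. Since $U^*YU$ satisfies \eqref{covY} in dimension $m$, we obtain (a).

The variable $Z^{(n)}_t$ is the average of the normalized traces of all $m\times m$ principal submatrices of $Y_t$. Each of these has the law of $Z_t^{(m)}$, so (b) follows from Jensen's inequality.

For (c), let $A_j$ be $Y_{[j]}^{-1}$ padded with zeros. For $j\le l$ we have $A_jYA_l=A_j$, and hence $\tr A_jYA_lY=j$. The martingale part of $d\ln\det Y_{[j]}$ is $\tr A_jdY$, so
\[
d[\ln\det Y_{[j]},\ln\det Y_{[l]}]=\min\{j,l\}\,dt .
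\]
In dimension $j$, It\^o's formula reads $d\ln\det Y=\tr dS-\frac12\tr(dS\,dS)$, and $\tr(dS\,dS)=\frac{j(j+1)}2dt$. So $\ln\det Y_{[j]}$ has drift $-\frac{j(j+1)}4$. Taking differences in $j$ and applying L\'evy's theorem gives (c).

Finally, \eqref{covY} gives $d[Z,Z]=Z^2(1-D)dt$. Thus $Z$ is the stochastic exponential of a martingale whose quadratic variation grows at rate at most one. All its real moments are therefore locally bounded in $t$, and (d) follows from It\^o's formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemD}]
Let $\xi,\xi'$ be independent standard Gaussian vectors in $\R^n$, independent of $Y=Y_t$. Let $\Xi$ be the matrix with columns $\xi,\xi'$, and let $W:=\Xi^*Y\Xi$. Condition on $Y$ and work in an eigenbasis. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $Y/\tr Y$, then $\sum_{j<l}\mu_j\mu_l=D/2$. By the Cauchy--Binet formula,
\[
\frac{W_{11}}{\tr Y}=\sum_j\mu_j\xi_j^2,\qquad
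\frac{2\det W}{D(\tr Y)^2}=\sum_{j<l}\frac{2\mu_j\mu_l}{D}(\xi_j\xi_l'-\xi_l\xi_j')^2 .
\]
Both sums are convex combinations. By concavity, the conditional expectations of their logarithms are at least the finite constants $\E\ln\xi_1^2$ and $\E\ln(\xi_1\xi_2'-\xi_2\xi_1')^2$. Since $p-2\nu\ge0$, Jensen's inequality for the exponential yields
\[
D^\nu(\tr Y)^p\lesssim\E\big[W_{11}^{p-2\nu}(\det W)^\nu\,\big|\,Y\big].
\]
Now let $U$ be the Gram--Schmidt orthonormalization of $\Xi$. Then $W_{11}=|\xi|^2\ell_1(U^*YU)$ and $\det W\le|\xi|^2|\xi'|^2\det(U^*YU)$. Conditioning on $\Xi$ and using Lemma~\ref{lemY}(a),(c), we find
\[
\E D^\nu(\tr Y)^p\lesssim\E|\xi|^{2(p-\nu)}\,\E|\xi'|^{2\nu}\,\E\ell_1^{p-\nu}\,\E\ell_2^{\nu}
\lesssim n^pe^{(\gamma-\nu(p-\nu+\frac12))t}.
\]
Here we used $\E\ell_j^a=e^{a(a-j)t/2}$ and $\gamma=p(p-1)/2$. Since $p\ge\nu$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemexact}]
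\emph{Step 1: an $n$-fold integral.} We use two classical results on the cone of positive definite matrices, with its invariant measure $d^*Y=(\det Y)^{-(n+1)/2}dY$; see \cite[Chapters VII and XIV]{FK94}. Below, $C_n$ denotes constants that depend only on $n$. The first result is Gindikin's integral
\[
\int e^{-\tr Y}\prod_j\ell_j(Y)^{s_j}\,d^*Y=C_n\prod_j\Gamma\big(s_j-\tfrac{j-1}2\big)\qquad\text{for }\Re s_j>\tfrac{j-1}2 .
\]
The second is Harish-Chandra's inversion formula. For $\lambda\in\R^n$ let
\[
\phi_\lambda(Y):=\int_{\mathbf O(n)}\prod_j\ell_j(O^*YO)^{\frac{2j-n-1}4-i\lambda_j}\,dO,
\qquad
\Omega(\lambda):=\prod_{j<l}(\lambda_j-\lambda_l)\tanh\pi(\lambda_j-\lambda_l).
\]
Suppose that $f$ is bounded, continuous, integrable and invariant under conjugation by $\mathbf O(n)$, and that $\hat f(\lambda):=\int f\phi_{-\lambda}\,d^*Y$ is integrable against $\Omega\,d\lambda$. Then $f=C_n\int\hat f(\lambda)\phi_\lambda\,\Omega(\lambda)\,d\lambda$.

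Take $f=e^{-\tr Y}(\det Y)^a$ with $a>\frac{n-1}2$. Put $c=a+\frac{n+1}4$ and $z_j=c+i\lambda_j$. Gindikin's integral gives $\hat f=C_n\prod_j\Gamma(z_j-\frac n2)$, which decays exponentially. Also $\Omega=\prod_{j<l}\omega(z_j-z_l)$. Hence
\[
e^{-\tr Y}=C_n\int_{\R^n}\int_{\mathbf O(n)}\prod_j\Gamma(z_j-\tfrac n2)\,\ell_j(O^*YO)^{\frac j2-z_j}\,dO\;\Omega(\lambda)\,d\lambda .
\]
Insert $Y=e^{xt}Y_t/n$ and take expectations. Fubini's theorem applies, since the modulus of the product of powers is independent of $\lambda$ and has finite expectation. By Lemma~\ref{lemY}(a),(c), the expectation of that product is
\[
\prod_j\Big(\frac{e^{xt}}n\Big)^{\frac j2-z_j}e^{\frac t2(z_j^2-\frac{j^2}4)}
=\prod_jn^{z_j-\frac j2}\,e^{\frac t2(z_j-x)^2-\frac t2(x-\frac j2)^2}.
\]
Since $g_n(z)=n^z\Gamma(z-\frac n2)/\Gamma(\frac{n+1}2)$, this proves \eqref{exact} for $m=n$ and large $c$, up to an overall factor that depends only on $n$. We carry this factor along and determine it in Step 4.

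\smallskip
\emph{Step 2: moving contours.} Let $0<c-c'<\frac12$. The factors $\omega(z_j-z_l)$ are holomorphic as long as all variables lie in the strip $c'\le\Re z\le c$. Suppose that $g$ grows at most polynomially at infinity in this strip, as each $g_H$ does by Stirling's formula. If $g$ has no pole in the strip, then $J_N[g;c]=J_N[g;c']$. If its only pole there is a simple one at $a\in(c',c)$, then
\begin{equation}\label{shift}
J_N[g;c]=J_N[g;c']+(\Res_ag)\,e^{\frac t2(a-x)^2}J_{N-1}[g\,\omega(\cdot-a);c'] .
\end{equation}
To see this, move the variables one at a time. Once a residue has been taken in one variable, the factors $\omega(z_j-a)$ remove the pole in all the others. By symmetry the $N$ residue terms are equal, which turns $1/N!$ into $1/(N-1)!$.

\smallskip
\emph{Step 3: from $m$ to $m-1$.} Let $m\ge1$, let $H\supset\{1,\dots,m\}$ be admissible, and put $H':=H\setminus\{1,\dots,m\}$. Every maximal run of consecutive integers in $H$, other than the initial one, has even length. Thus $H'$ is a disjoint union of pairs $\{j,j+1\}$ if $|H'|$ is even. If $|H'|$ is odd, it consists of $m+1$ and such pairs. By \eqref{algebra},
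\begin{equation}\label{gH}
g_H(z)=\begin{cases}
g_m(z)\displaystyle\prod_{j\in H'}\frac{i}{j/2-z}&\text{if $|H'|$ is even},\\[14pt]
g_{m+1}(z)\displaystyle\prod_{j\in H'\setminus\{m+1\}}\frac{i}{j/2-z}&\text{if $|H'|$ is odd}.
\end{cases}
\end{equation}
Consider the strip $\frac{m-1}2<\Re z<\frac{m+1}2$. In the odd case $g_H$ is holomorphic there, and $H\setminus\{m\}$ is not admissible. In the even case $H\setminus\{m\}$ is admissible, the only pole of $g_H$ in the strip is a simple one at $\frac m2$, and
\[
\kappa_H\Res_{m/2}g_H=r_m\,\kappa_{H\setminus\{m\}},\qquad g_H\,\omega(\cdot-\tfrac m2)=g_{H\setminus\{m\}} .
\]
So the residue term in \eqref{shift} is precisely the summand of \eqref{exact} indexed by $H\setminus\{m\}$. Every admissible set that contains $1,\dots,m-1$ but not $m$ arises exactly once in this way. This completes the induction step.

\smallskip
\emph{Step 4: normalization.} Take $m=0$ and $c=\frac14$, and let $x\to-\infty$ with $n$ and $t$ fixed. The term $H=\emptyset$ equals one. Any other term is bounded by a constant times
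\[
\prod_{j\in H}e^{\frac t2((x-\frac14)^2-(x-\frac j2)^2)},
\]
which tends to zero. Since $L(x)\to1$, the overall factor equals one.
\end{proof}

\noindent
The next two proofs need bounds on $h$ that are uniform in $n$. For $1\le j\le n$ and $y=\frac{n+1-j}2$, log-convexity of $\Gamma$ gives
\[
\frac{h(\frac j2)}{h(\frac{j-1}2)}=\frac{\sqrt n\,\Gamma(y)}{\Gamma(y+\frac12)}\ge\sqrt{\frac ny}\ge1 .
\]
Since $h(0)=1$, we get
\begin{equation}\label{rlower}
r_j\ge\pi^{-1/2}\qquad\text{for }1\le j\le n .
\end{equation}
Next, $|h(z)|\le h(\Re z)$ for $\Re z<\frac{n+1}2$, and $h(c)\to2^c$ locally uniformly as $n\to\infty$. Hence $h\sim1$ on compact subsets of $[0,\frac{k+1}2)$, uniformly in $n\ge k$.

Let $p<0$. We take $\delta\le\frac1{20}$ so small that $x_*-\delta>\frac12$, that $x_*+4\delta<\frac{k+1}2$ if $k<n$, and that $x_*-4\delta>\frac k2$ if $p$ is not critical. Then $\tilde g(z):=(z-\frac k2)g_k(z)$ is holomorphic for $|\Re z-x_*|\le4\delta$. The bounds on $h$ and Stirling's formula give
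\begin{equation}\label{gbounds}
|\tilde g(z)|\lesssim(1+|z|)^C\ \text{ in this strip},\qquad \tilde g(x_*)\sim1,\qquad r_1,\dots,r_k\sim1 .
\end{equation}
When $k=n$, the dimension is bounded in terms of $p$, and \eqref{gbounds} follows directly from the formula for $g_n$.

\begin{proof}[Proof of Lemma~\ref{lemrem}]
Apply Lemma~\ref{lemexact} with $m=k$ and $c=x_*+\delta$. The set $H=\{1,\dots,k\}$ has $\kappa_H=1$ and $g_H=g_k$, so it gives the main term. If $k=n$, there is no other term.

Let $k<n$, and consider an admissible $H$ with $H':=H\setminus\{1,\dots,k\}\ne\emptyset$. Write $N=|H|$. For each $j$, the product of the numbers $\frac2{j-a}$ over any set of integers $a<j$ is at most $2$. Hence $|\kappa_H|\le2^N$. By \eqref{gH}, the bound on $h$ and Stirling's formula,
\[
|g_H(c+i\lambda)|\le C^N(1+|\lambda|)^C .
\]
We also have $|\omega(i\lambda-i\lambda')|\le(1+|\lambda|)(1+|\lambda'|)$ and $|c-x|\le2\delta$. For $t\ge1$ it follows that
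\[
|J_N[g_H;c]|\le e^{2N\delta^2t}\Big(C^N\int_\R e^{(C+N)|\lambda|-\lambda^2/2}\,d\lambda\Big)^N\le e^{2N\delta^2t+CN^3}.
\]
Since $H'$ is not empty, $N\le\max H'\le\sum_{j\in H'}j^2$ and $N^3\le3\sum_{j\in H}j^2\lesssim\sum_{j\in H'}j^2$.

Put $c_0:=(\frac{k+1}2-x_*)/(2k+2)>0$, and require $\delta\le c_0/4$. Then $\frac j2-x\ge c_0j$ for all $j>k$. Together with \eqref{rlower}, these bounds show that the term indexed by $H$ has modulus at most
\[
e^{-tQ(x)}\prod_{j\in H'}e^{(C+2\delta^2t-c_0^2t/2)j^2}\le e^{-tQ(x)}\prod_{j\in H'}e^{-\eta tj^2},\qquad\eta:=\frac{c_0^2}4,
\]
once $t\ge C(p)$. The sum of the last product over all nonempty finite sets $H'$ is at most $\prod_{j\ge1}(1+e^{-\eta tj^2})-1\lesssim e^{-\eta t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemsaddle}]
Put $\varepsilon:=t^{-1/2}$, $x=x_*+\varepsilon y$ and $\Delta(\lambda):=\prod_{j<l}(\lambda_j-\lambda_l)$. Let $M$ be a $k\times k$ Hermitian Gaussian matrix with density proportional to $e^{-\tr M^2/2}$. Recall from \cite{M04} that its eigenvalues have density proportional to $\Delta(\lambda)^2e^{-|\lambda|^2/2}$, and that
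\begin{equation}\label{mehta}
\int_{\R^k}\Delta(\lambda)^2e^{-|\lambda|^2/2}\,d\lambda=(2\pi)^{k/2}\prod_{j=1}^kj! .
\end{equation}

\smallskip
\emph{The non-critical case.} We may move the contours to $\Re z_j=x$ without crossing a pole. Substituting $z_j=x+i\varepsilon\lambda_j$ gives
\[
T=t^{-\frac{k^2-1}2}\frac{\pi^{k(k-1)/2}}{k!\,(2\pi)^k}\int_{|y|\le\delta/\varepsilon}\int_{\R^k}\Theta(\varepsilon y,\varepsilon\lambda)\,\Delta(\lambda)^2e^{-\frac{ky^2+|\lambda|^2}2}\,d\lambda\,dy,
\]
where
\[
\Theta(y,\lambda):=\prod_jg_k(x_*+y+i\lambda_j)\prod_{j<l}\frac{\tanh\pi(\lambda_j-\lambda_l)}{\pi(\lambda_j-\lambda_l)} .
\]
By \eqref{gbounds} and Cauchy's estimates, the second derivatives of $\Theta$ are $O((1+|\lambda|)^C)$ for $|y|\le\delta$. Expand $\Theta$ at the origin. The linear term is odd and integrates to zero, and the remainder contributes $O(\varepsilon^2)$. For the constant term $g_k(x_*)^k$, we extend the $y$-integral to $\R$ at an exponentially small cost. The claim now follows from \eqref{mehta}.

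\smallskip
\emph{The critical case.} Here $x_*=\frac k2$ and $k\ge2$. Assume $2\varepsilon\le\delta$. Move the contours to $\Re z_j=\frac k2+\varepsilon$ and substitute $z_j=\frac k2+\varepsilon\zeta_j$. This gives
\begin{equation}\label{Tcrit}
T=t^{-\frac{k^2-k-1}2}\frac{\pi^{k(k-1)/2}}{k!}\int_{|y|\le\delta/\varepsilon}e^{-ky^2/2}\,\mathcal J[\tilde\Theta(\varepsilon\,\cdot)](y)\,dy,
\end{equation}
where
\begin{align*}
\mathcal J[f](y)&:=\int_{(1+i\R)^k}f(\zeta)\,\Delta(i\zeta)^2\prod_j\frac{e^{(\zeta_j-y)^2/2}}{\zeta_j}\frac{d\zeta_j}{2\pi i},\\
\tilde\Theta(v)&:=\prod_j\tilde g(\tfrac k2+v_j)\prod_{j<l}\frac{\tan\pi(v_j-v_l)}{\pi(v_j-v_l)} .
\end{align*}
Suppose that $f$ is holomorphic with $|f(\zeta)|\le(1+|\zeta|)^C$ on the set where all $|\Re\zeta_j|\le2\delta/\varepsilon$. We claim that
\begin{equation}\label{Jbound}
|\mathcal J[f](y)|\lesssim(1+|y|)^{C'}e^{y^2/2}\qquad\text{for }|y|\le\delta/\varepsilon .
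\end{equation}
If $y\ge-1$, move the contours to $\Re\zeta_j=y+2$. If $y<-1$, move them to $\Re\zeta_j=y$. On the new contours $|\zeta_j|\ge1$, and the Gaussian factors are at most $e^{2-(\operatorname{Im}\zeta_j)^2/2}$. The integrals over them are thus polynomially bounded in $y$. In the second case we also collect residues at zero, each of which carries a factor $e^{y^2/2}$. A residue can be taken in at most one variable, because $\Delta$ vanishes when two variables coincide. This proves \eqref{Jbound}. For $f=1$ the argument applies to all real $y$.

We have $\tilde\Theta(0)=r_k^k$. By \eqref{gbounds} and Cauchy's estimates, $|\tilde\Theta(\varepsilon\zeta)-r_k^k|\lesssim\varepsilon(1+|\zeta|)^C$ on the set above. Since $k\ge2$, the right-hand side of \eqref{Jbound} is integrable against $e^{-ky^2/2}$, with Gaussian tails. So the integral in \eqref{Tcrit} equals
\[
r_k^k\int_\R e^{-ky^2/2}\mathcal J[1](y)\,dy+O(\varepsilon).
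\]

To compute $\mathcal J[1]$, first let $y>0$ and take $\zeta_j=y+i\lambda_j$. For $v\in\mathbb C^k$, the variable $v^*Mv$ is a centered Gaussian of variance $|v|^4$. Hence, by \eqref{mehta},
\begin{align*}
\frac{(2\pi)^{k/2}}{\prod_{j=1}^kj!}\,\mathcal J[1](y)&=\E\det(y+iM)^{-1}
=\frac1{\pi^k}\int_{\mathbb C^k}\E e^{-y|v|^2-iv^*Mv}\,dv\\
&=\frac1{(k-1)!}\int_0^\infty u^{k-1}e^{-yu-u^2/2}\,du=:\Psi(y).
\end{align*}
Both $\mathcal J[1]$ and $\Psi$ are entire, so the relation between them holds for all $y$. Finally,
\[
\sqrt{\frac k{2\pi}}\int_\R e^{-ky^2/2}\Psi(y)\,dy=\frac1{(k-1)!}\int_0^\infty u^{k-1}e^{-\frac{k-1}{2k}u^2}\,du=\psi_k .
\]
Inserting this into \eqref{Tcrit} proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{main}}

We first prove (ii) for $t\ge C(p)$, together with $K\sim_pn^p$. The case $p=0$ is trivial.

\medskip\noindent
\emph{Positive orders.} Let $\xi$ be a standard Gaussian vector in $\R^n$, independent of $Y_t$. By Lemma~\ref{lemY}(a),
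\[
\E(\xi^*Y_t\xi)^p=e^{\gamma t}\,\E|\xi|^{2p}.
\]
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Y_t/\tr Y_t$. Given $Y_t$, the variable $\xi^*Y_t\xi$ has the law of $nZ_t\sum_j\mu_j\xi_j^2$. Since $\sum_j\mu_j^2\le\mu_1$, we have $1-\mu_1\le D_t$. Minkowski's inequality in the variable $\xi$ then gives
\[
\Big\|\sum_j\mu_j\xi_j^2-\xi_1^2\Big\|_{L^q}\le2D_t\,\|\xi_1^2\|_{L^q}\qquad\text{for }q\ge1 .
\]
Taking $q=\max\{p,1\}$, we see that the conditional $p$-th moment of $\sum_j\mu_j\xi_j^2$ is $\E|\xi_1|^{2p}+O(D_t^{\min\{p,1\}})$. As $D_t^{\min\{p,1\}}\le D_t^\nu$, Lemma~\ref{lemD} yields
\[
n^pe^{-\gamma t}\,\E Z_t^p=\frac{\E|\xi|^{2p}}{\E|\xi_1|^{2p}}+O(n^pe^{-\nu t/2}).
\]
The quotient equals $K$ and is comparable to $n^p$. By \eqref{transfer}, this proves (ii) with an exponentially small error.

\medskip\noindent
\emph{Negative orders.} Let $p=-s<0$. We begin with the region $|x-x_*|>\delta$ in \eqref{mellin}. Define
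\[
Q_+(x):=\frac12\sum_{j=1}^k\Big(x-\frac j2\Big)_+^2 .
\]
Let $c=x_*\pm\delta$ and $a_j:=(c-\frac j2)_+$. We use Lemma~\ref{lemY}(b) with $m=k$, the Schur complement inequality $Y_{jj}\ge\ell_j(Y)$, Lemma~\ref{lemY}(c), and the bound $e^{-u}\lesssim u^{-a_j}$ for $u>0$. They give
\[
L(x)\le\prod_{j=1}^k\E\exp\Big(-\frac{e^{xt}}k\ell_j(Y_t)\Big)
\lesssim\prod_{j=1}^ke^{ta_j(\frac{a_j}2+\frac j2-x)}
=e^{-t(Q_+(c)+Q_+'(c)(x-c))}.
\]
Since $x_*\ge\frac k2$, identity \eqref{square} shows that $Q_+'(x_*)=s$ and $sx_*-Q_+(x_*)=\gamma$. Moreover, $Q_+'$ has slope at least one on $(\frac12,\infty)$. Therefore $sc-Q_+(c)\le\gamma-\delta^2/2$ and $\pm(Q_+'(c)-s)\ge\delta$. It follows that
\[
e^{sxt}L(x)\lesssim e^{t(\gamma-\delta^2/2-\delta|x-c|)}\qquad\text{for }\pm(x-c)\ge0 .
\]
The region $|x-x_*|>\delta$ thus contributes $O(e^{(\gamma-\delta^2/2)t})$ to \eqref{mellin}.

On the remaining interval we apply Lemma~\ref{lemrem} and \eqref{square}. For some $\eta'=\eta'(p)>0$ we obtain
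\[
e^{-\gamma t}\,\E Z_t^p=\frac{T}{\Gamma(s)\,r_1\cdots r_k}+O(e^{-\eta't}).
\]
Lemma~\ref{lemsaddle} evaluates $T$. The resulting coefficient of $t^{-\theta}$ is
\[
\frac{\beta_k\,g_k(x_*)^k}{\Gamma(s)\,r_1\cdots r_k}\quad\text{if $p$ is not critical},\qquad
\frac{\beta_k\,\psi_k\,r_k^k}{\Gamma(s)\,r_1\cdots r_k}\quad\text{if $p$ is critical}.
\]
By \eqref{gbounds} this coefficient is comparable to one, so the errors in Lemma~\ref{lemsaddle} are also relative errors.

Now insert the definitions of $g_k$ and $r_j$. The factors $\Gamma(\frac{n+1}2)$ cancel, and the powers of $n$ combine to $n^{kx_*-k(k+1)/4}=n^{-p}$. Since $b=\beta_k\pi^{k/2}/\prod_{j=1}^k\Gamma(\frac{n+1-j}2)$, the coefficient equals $n^{-p}K$. For $-\frac12<p<0$ we use here that $k=1$ and $x_*=\frac12-p$, so that the second line of \eqref{K} reduces to the first. In view of \eqref{transfer}, this proves (ii) for $t\ge C(p)$, and also $K\sim_pn^p$.

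\medskip\noindent
\emph{Bounded times and monotonicity.} By Lemma~\ref{lemY}(d), $\E Z_t^p$ lies between $1$ and $e^{p(p-1)t/2}$ for every real $p$. Hence $e^{-\gamma t}\E Z_t^p\sim_p1$ for $t\le C(p)$. Together with \eqref{transfer} and the asymptotics above, this gives (i). It also extends (ii) to all $\tau\ge n$, after enlarging the constant.

If $p>-\frac12$, then $\gamma=p(p-1)/2$, and Lemma~\ref{lemY}(d) becomes
\[
\frac d{dt}\big(e^{-\gamma t}\E Z_t^p\big)=-\gamma\,e^{-\gamma t}\,\E Z_t^pD_t .
\]
The right-hand side does not change sign, so (iii) follows from \eqref{transfer} and (ii). \qed

\subsection{Proof of Proposition~\ref{profile}}

Let $v$ be uniformly distributed on the unit sphere and independent of $F$, and put $X:=v^*G_\tau v$. Given $v$, this is a local martingale starting at one, and \eqref{covG} gives $d[X,X]=(1-\frac1n)X^2dt$. Since $(1-\frac1n)t=\sigma^2$, the variable $\ln X$ is normal with mean $-\sigma^2/2$ and variance $\sigma^2$. Under the probability measure $X\,d\mathbb P$ it is normal with mean $\sigma^2/2$ and variance $\sigma^2$. In particular,
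\begin{equation}\label{Xprofile}
\E X\,I(X\le\rho)=\Phi\Big(\frac{\ln\rho-\sigma^2/2}\sigma\Big).
\end{equation}

We have $\hat R=\frac1n\tr G_\tau$. Given $F$, the ratio $V:=X/\hat R$ is a convex combination of variables with the law of $nv_1^2$. Thus $\E[V|F]=1$ and $\E[V^2|F]\le\frac{3n}{n+2}\le3$. With $\chi(u):=\min\{u^2/\rho,\rho\}$, we deduce
\begin{align}
\big|\E\hat R\,I(\hat R\le\rho)-\E X\,I(X\le\rho)\big|
&=\big|\E X\big(I(\hat R\le\rho)-I(X\le\rho)\big)\big|\notag\\
&\le\E\frac{X^2}\rho I(\hat R\le\rho)+\rho\,\mathbb P(\hat R>\rho)\le3\,\E\chi(\hat R).\label{compare}
\end{align}

To bound the last term, note that $\chi(X)\ge\chi(\hat R)\min\{V,1\}^2$. The inequality $\min\{V,1\}\ge\frac23V-\frac19V^2$ gives $\E[\min\{V,1\}|F]\ge\frac13$, and so $\E[\min\{V,1\}^2|F]\ge\frac19$. Under $X\,d\mathbb P$, the density of $\ln X$ is at most $(\sqrt{2\pi}\,\sigma)^{-1}$. Therefore
\[
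3\,\E\chi(\hat R)\le27\,\E\chi(X)=27\,\E Xe^{-|\ln X-\ln\rho|}\le\frac{54}{\sqrt{2\pi}\,\sigma}\le11\sqrt{\frac{n+2}\tau}.
\]
Combining this with \eqref{Xprofile} and \eqref{compare} completes the proof. \qed

\end{document}
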